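# From one energy to all symmetric energies: Sequentially distributing any number of points on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the irrevocable, sequential placement of $n$ points on the unit sphere in $\mathbb R^m$. The objective is a monotone function of the pairwise distances that retains a factor $g(c)$ when all distances are multiplied by $c$. Wang and Cen obtained the approximation ratio $g(c_0)$, where $c_0<1/\sqrt2$, under the restriction $\ln n=O(m)$. For objectives that are also symmetric in the distances, including the Fekete, Tammes, Thomson and Fejes Tóth energies, we remove the restriction and pass the value $1/\sqrt2$. We give three online algorithms that run in expected polynomial time and know neither $n$ nor the objective. The first attains any fixed $c<1/4$ for all $m$ and $n$. The second attains $c=0.72$ for all $n$ when $m$ is sufficiently large. The third attains $c=\sqrt{3/5}-o(1)\approx0.7746$ when $\ln n=o(m)$. We also prove that, as $m,n\to\infty$, no configuration serves all these objectives with a constant above $\sqrt6/\pi+o(1)\approx0.7797$, even offline.

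**Keywords:** online distribution; sphere; approximation algorithm; distance distribution; sphere packing

**Mathematics Subject Classification:** 90C26, 90C59, 52C17

## 1. Introduction

Well-spread points on a sphere are needed in numerical integration, coding and the design of experiments. The meaning of "well spread" depends on an energy function, and the optimal configurations are rarely known [1]. Wang and Cen [2] showed that one sequential procedure approximates a whole class of energies when the dimension is large compared with $\ln n$. We ask how good such a common guarantee can be, and whether it can hold for every $n$.

### 1.1. Background and classical problems

Let $m,n\ge2$, let $\mathbb S$ be the unit sphere in $\mathbb R^m$, and put $N=n(n-1)/2$. A *configuration* $X=(x_1,\dots,x_n)$ consists of distinct points of $\mathbb S$, with distances $d_{ij}=\|x_i-x_j\|$. The model of [2] is

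$$(\mathrm S_n)\qquad \max\ f_n(X):=f_n(d_{12},d_{13},\dots,d_{n-1,n})\qquad \text{s.t.}\quad x_1,\dots,x_n\in\mathbb S .$$

We write $v(\mathrm S_n)$ for the supremum. Two conditions are imposed in [2]:

1. $f_n$ is nondecreasing in each argument.
2. $f_n(cd)\ge g(c)f_n(d)$ for $d\in(0,2]^N$ and $0<c\le1$, where $g(c)>0$.

Our improved constants require a third:

3. $f_n$ is invariant under all permutations of its $N$ arguments.

The four classical problems satisfy all three conditions.

| Problem | Objective | $g(c)$ |
|---|---|---|
| Fekete $(\mathrm F_n)$ | $F_n=\prod_{i<j}d_{ij}$ | $c^N$ |
| Tammes $(\mathrm T_n)$ | $T_n=\min_{i<j}d_{ij}$ | $c$ |
| Thomson $(\mathrm H_n)$ | $H_n=-\sum_{i<j}1/d_{ij}$ | $1/c$ |
| Fejes Tóth $(\mathrm F_{n,q})$, $q>0$ | $F_{n,q}=\sum_{i<j}d_{ij}^q$ | $c^q$ |

So do the median, the other quantiles and the trimmed means of the distances, with $g(c)=c$.

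### 1.2. Related work

The closest result is [2, Theorem 3.5]. For $\rho\in(0,1)$, it gives the ratio $g(c_0)$ under Conditions (1) and (2), where

$$c_0=\left(\frac{1-\alpha_0/\sqrt m}{2}\right)^{1/2},\qquad \alpha_0=\sqrt{2\ln\frac{n-1}{\rho}}. \tag{1.1}$$

This requires $n<1+\rho e^{m/2}$. The remaining range is left open in [2, Remark 3.6].

More is known when one objective is fixed in advance. For the minimum distance, farthest-point insertion [3] has ratio $1/2$, and Chen, Li and Li [4] obtained better online ratios on a segment and a square. Greedy sequences for a given Riesz energy have second-order terms of optimal order in a wide range of parameters [5, 6]. We do not claim to improve these single-objective results. Our guarantees concern all the objectives at once.

Cohn and Kumar [7] found exceptional configurations that are exactly optimal for every completely monotonic potential. We seek approximate optimality for a larger class and for every $n$. Approximating many objectives by comparing sorted vectors is an idea from resource allocation [8, 9].

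Several of our tools are classical. Erdős, Meir, Sós and Turán [10] related distance distributions to packing constants through Turán's theorem. Our sampling analysis uses the covering method of Stein and Strömberg [11]; see [12, 13] for maximal inequalities on spheres. Our acceptance rule has the form of Simes's test [14]. The bounds on spherical codes are due to Rankin [15] and to Kabatiansky and Levenshtein [16].

### 1.3. Our contribution and organization

We construct infinite sequences whose initial segments $X_n$ satisfy

$$v(\mathrm S_n)\ \ge\ f_n(X_n)\ \ge\ g(c)\,v(\mathrm S_n)\qquad\text{for every $(f_n,g)$ satisfying (1)–(3).} \tag{1.2}$$

The values of $c$ are as follows.

| Range | Constant in [2] | Constant here | Upper bound |
|---|---|---|---|
| all $m\ge2$, all $n$ | none | any fixed $c<1/4$ (Algorithm 1) | $1/2$ |
| $m\ge m_0$, all $n$ | none | $0.72$ (Algorithm 2) | $\sqrt6/\pi+o(1)$ |
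| $\ln n=o(m)$ | $1/\sqrt2-o(1)$ | $\sqrt{3/5}-o(1)$ (Algorithm 3) | $\sqrt6/\pi+o(1)$ |

Here $m_0$ is a large absolute constant that we do not compute. The upper bounds apply to offline configurations as well, and their $o(1)$ terms refer to $m,n\to\infty$. The constant in the last row is thus asymptotically within $0.7\%$ of the best possible one.

As in [2], every output satisfies the guarantee, and randomness affects only the running time. The constant of Algorithm 1 tends to $1/\sqrt2$ as $m\to\infty$, uniformly in $n$. That algorithm also retains the ratio $g(c_0)$ for nonsymmetric objectives. None of the three rows would hold without Condition (3); see Remark 2.3.

Section 2 reformulates (1.2) and proves the upper bounds. Section 3 presents the algorithms and their ratios. Section 4 treats training point selection, and Section 5 concludes.

Throughout, $\sigma$ is the uniform probability measure on $\mathbb S$, and $B(x,\theta)=\{y\in\mathbb S:\angle(x,y)<\theta\}$. We put
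$$V(\theta)=\sigma(B(x,\theta)),\qquad U(s)=V(\arcsin s),\qquad \tau_k=v(\mathrm T_k).$$
The sorted distances of $X$ are $\delta_1(X)\le\dots\le\delta_N(X)$.

## 2. Online distribution without knowledge of the energy

Call $X$ *$c$-universal* if $\delta_\ell(X)\ge c\,\delta_\ell(Y)$ for every $\ell$ and every $n$-point configuration $Y$. Define
$$t(n,k)=\sum_{j=0}^{n-1}\lfloor j/k\rfloor .$$
This is the number of pairs in $\{1,\dots,n\}$ that are congruent modulo $k$, and
$$\frac{n^2}{2k}-\frac n2\le t(n,k)\le\frac{n^2}{2k}. \tag{2.1}$$
Turán's theorem states that a graph on $n$ vertices with no independent set of size $k+1$ has at least $t(n,k)$ edges. We apply it as in [10].

**Theorem 2.1.** *For an $n$-point configuration $X$ and $0<c\le1$, the following are equivalent.*

*(a) $X$ satisfies (1.2).*

*(b) $X$ is $c$-universal.*

*(c) For $2\le k\le n$, at most $t(n,k)$ pairs of $X$ are at distance less than $c\tau_k$.*

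*Proof.* Each $\delta_\ell$ satisfies (1)–(3) with $g(c)=c$, so (a) implies (b). If (b) holds, then for every $Y$,
$$f_n(X)=f_n(\delta_1(X),\dots,\delta_N(X))\ge f_n(c\delta_1(Y),\dots,c\delta_N(Y))\ge g(c)f_n(Y).$$
This gives (a).

Assume (b). Assign $n$ points cyclically to the $k$ positions of an optimal Tammes configuration. Only $t(n,k)$ distances are then smaller than $\tau_k$. Perturb the points to make them distinct, and let the perturbation tend to zero. We obtain $\delta_{t(n,k)+1}(X)\ge c\tau_k$, which is (c).

Assume (c), and fix $\ell$. Since $t(n,1)=N$ and $t(n,n)=0$, some $k\in\{2,\dots,n\}$ satisfies $t(n,k)<\ell\le t(n,k-1)$. Then $\delta_\ell(X)\ge c\tau_k$. In any $Y$, join the pairs at distance at most $\tau_k$. This graph has no independent set of size $k$, so it has at least $t(n,k-1)\ge\ell$ edges. Hence $\delta_\ell(Y)\le\tau_k$, and (b) follows. □

Summing over the arrivals gives a condition that an online algorithm can maintain.

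**Corollary 2.2.** *Suppose that, for $1\le j<n$ and $2\le k\le n$,*
$$\#\{i\le j:\ \|x_{j+1}-x_i\|<c\tau_k\}\le\lfloor j/k\rfloor . \tag{2.2}$$
*Then $X_n=(x_1,\dots,x_n)$ satisfies (1.2).*

**Remark 2.3.** A configuration has ratio $g(c)$ for all objectives satisfying only (1) and (2) if and only if $\delta_1(X)\ge2c$. Sufficiency is the argument of [2]: no distance exceeds $2$. For necessity, take $f_n=d_{ij}$, whose optimum is $2$.

The best constant for that larger class is therefore $\tau_n/2$. It tends to zero as $n\to\infty$ with $m$ fixed. By (2.3) below, it is at most $1/\sqrt2+O(1/n)$ in every dimension.

We next bound what is possible under (1)–(3). We use the following results of Rankin [15]:
$$\tau_k^2\le\frac{2k}{k-1},\ \text{ with equality for }k\le m+1;\qquad \tau_k\le\sqrt2\ \text{ for }k\ge m+2. \tag{2.3}$$
Moreover, at most $2d$ unit vectors in $\mathbb R^d$ can have pairwise distances at least $\sqrt2$.

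**Theorem 2.4.** *If an $n$-point configuration is $c$-universal and $M=\min\{m,\lfloor\sqrt n\rfloor\}$, then*
$$\frac1{c^2}\ge\frac{\pi^2}{6}-\frac3M .$$
*In particular, $c\le\sqrt6/\pi+o(1)$ as $m,n\to\infty$.*

*Proof.* We have $\sum_{i<j}d_{ij}^2=n^2-\|\sum_ix_i\|^2\le n^2$. By Theorem 2.1, $\delta_\ell\ge c\tau_k$ whenever $t(n,k)<\ell\le t(n,k-1)$. Since $M+1\le\min\{n,m+1\}$, relations (2.1) and (2.3) give
$$n^2\ge c^2\sum_{k=2}^{M+1}\left(\frac{n^2}{2k(k-1)}-\frac n2\right)\frac{2k}{k-1}\ge c^2n^2\left(\sum_{i=1}^M\frac1{i^2}-\frac{2M}n\right).$$
Now use $\sum_{i>M}i^{-2}\le1/M$ and $M^2\le n$. □

A second obstruction comes from the short distances. Let $\Delta_d$ be the largest sphere packing density in $\mathbb R^d$. By [17, Theorem 2.2], for fixed $m$,
$$\lim_{k\to\infty}k\,U(\tau_k/2)=\Delta_{m-1}. \tag{2.4}$$

**Theorem 2.5.** *Fix $m$. If $c$-universal configurations exist for infinitely many $n$, then*
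$$c\le\tfrac12\,\Delta_{m-1}^{-1/(m-1)}.$$
*For $m=2$ this gives $c\le1/2$.*

*Proof.* Let $\mu$ be a weak subsequential limit of the empirical probability measures of these configurations. Put $\theta_k=2\arcsin(c\tau_k/2)$. The set $\{(x,y):\angle(x,y)<\theta_k\}$ is open, so Theorem 2.1 and (2.1) yield
$$(\mu\otimes\mu)\{\angle(x,y)<\theta_k\}\le1/k\qquad(k\ge2). \tag{2.5}$$
As $\theta\to0$, $V(\theta)$ is asymptotic to a constant multiple of $\theta^{m-1}$. Hence (2.4) gives
$$kV(\theta_k)\to(2c)^{m-1}\Delta_{m-1},\qquad kV(\theta_k/2)\to c^{m-1}\Delta_{m-1}>0 .$$

Let $\psi_k(x)=\mu(B(x,\theta_k/2))/V(\theta_k/2)$. Two caps of radius $\theta_k/2$ meet only if the angle between their centers is less than $\theta_k$. Fubini's theorem and (2.5) therefore give
$$\int\psi_k^2\,d\sigma\le\frac1{kV(\theta_k/2)}.$$
Thus $(\psi_k)$ is bounded in $L^2(\sigma)$. Since $\psi_k\sigma\to\mu$ weakly, $\mu$ has a density $\psi\in L^2(\sigma)$.

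Let $A_\theta$ denote averaging over caps of radius $\theta$. These operators are contractions on $L^2$, and $A_\theta h\to h$ uniformly as $\theta\to0$ for continuous $h$. Hence $A_\theta\psi\to\psi$ in $L^2$. By (2.5),
$$\frac1{kV(\theta_k)}\ge\int\psi\,A_{\theta_k}\psi\,d\sigma\longrightarrow\int\psi^2\,d\sigma\ge1 .$$
It follows that $(2c)^{m-1}\Delta_{m-1}\le1$. □

## 3. The approximation ratios of the online solutions

The algorithm of [2] tests a random candidate against its nearest predecessor. We test its $i$-th nearest predecessor for every $i$. Set
$$K_m=\min\bigl\{2^{m-1},\ (1+e)(2+(m-1)\ln m)\bigr\}.$$
Given $x_1,\dots,x_j$ and a candidate $x$, let $\phi_1\le\dots\le\phi_j$ be the angles from $x$ to these points. For $\eta\in(0,1)$, we say that $x$ passes the *rank test* if
$$V(\phi_i)\ge\frac{\eta\,i}{K_m\,j}\qquad(i=1,\dots,j). \tag{3.1}$$

> **Algorithm 1: all dimensions.**
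> 1. Input $\rho,\eta>0$ with $\rho+\eta<1$, and choose any $x_1\in\mathbb S$.
> 2. For $j=1,2,\dots$, draw independent uniform candidates until one satisfies both (3.1) and $V(\phi_1)\ge\rho/j$. Output it as $x_{j+1}$.

We need three estimates for caps:
$$V(b\theta)\le b^{m-1}V(\theta)\quad(b\ge1),\qquad U(bs)\le b^{m-1}U(s)\quad(0\le b,s\le1), \tag{3.2}$$
$$V(\arccos u)\le e^{-mu^2/2}\quad(0\le u<1). \tag{3.3}$$
For the first, note that $V(\theta)$ is proportional to $\int_0^{\min(\theta,\pi)}\sin^{m-2}u\,du$, and that $\sin bu\le b\sin u$ when $0\le bu\le\pi$. For the second, $U(s)$ is proportional to $\int_0^su^{m-2}(1-u^2)^{-1/2}du$. The third is [18, Lemma 2.2].

A union bound over the inequalities (3.1) would lose a factor depending on $j$. The following maximal inequality avoids this loss. Inequalities of this type are known [11–13]. We include a proof, following Vitali and [11], because the algorithm needs an explicit constant.

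**Lemma 3.1.** *Let $\mu$ be a finitely supported probability measure on $\mathbb S$, let $\lambda>0$, and let $\theta_1>\dots>\theta_L>0$. Put*
$$E_l=\{x:\mu(B(x,\theta_l))\ge\lambda V(\theta_l)\},\qquad E=\bigcup_lE_l .$$
*Then $\sigma(E)\le K_m/\lambda$.*

*Proof.* For $l=1,\dots,L$ in turn, select a maximal family of caps of radius $\theta_l$, centered in $E_l$, that are disjoint from each other and from all earlier choices. The selected caps have total $\sigma$-measure at most $1/\lambda$. With their radii doubled they cover $E$. By (3.2), $\sigma(E)\le2^{m-1}/\lambda$.

For the other bound, define disjoint sets $G_l$ and functions $h_l,h_l^+$ recursively by
$$G_l=\Bigl\{x\in E_l\setminus\bigcup_{i<l}G_i:\ \sum_{i<l}h_i^+(x)\le1\Bigr\},$$
$$h_l(x)=\frac{\sigma(G_l\cap B(x,\theta_l))}{V(\theta_l)},\qquad h_l^+(x)=\frac{\sigma\bigl(G_l\cap B(x,(1+1/m)\theta_l)\bigr)}{V(\theta_l)} .$$
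Let $G=\bigcup_lG_l$. On $E\setminus G$ we have $\sum_lh_l^+>1$. Fubini's theorem and (3.2) give $\int h_l^+d\sigma\le e\,\sigma(G_l)$. Therefore
$$\sigma(E)\le(1+e)\sigma(G).$$
Since $G_l\subset E_l$, Fubini's theorem also gives $\lambda\sigma(G_l)\le\int h_l\,d\mu$. It remains to show that
$$\sum_ih_i(p)\le2+(m-1)\ln m\qquad(p\in\mathbb S).$$

We may assume that the sum is nonzero. Let $l$ be the last index with $h_l(p)>0$, and choose $x\in G_l\cap B(p,\theta_l)$.

If $\theta_i\ge m\theta_l$, then $i<l$ and $B(p,\theta_i)\subset B(x,(1+1/m)\theta_i)$. These indices contribute at most $\sum_{i<l}h_i^+(x)\le1$.

The other indices $i\le l$ satisfy $\theta_l\le\theta_i<m\theta_l$. For $y\in G_i\cap B(p,\theta_i)$ we have
$$V(\theta_i)\ge\max\{V(\theta_l),V(\angle(y,p))\}.$$
The sets $G_i$ are disjoint, and $V(\angle(y,p))$ is uniform on $[0,1]$ when $y$ has law $\sigma$. These indices thus contribute at most
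$$\int_0^{V(m\theta_l)}\frac{du}{\max\{V(\theta_l),u\}}=1+\ln\frac{V(m\theta_l)}{V(\theta_l)}\le1+(m-1)\ln m .\qquad\square$$

For $k\ge2$, define $s_k\in(0,1)$ and $r_k$ by
$$U(s_k)=\frac{\eta}{K_mk},\qquad r_k=\Bigl(2-2\sqrt{1-s_k^2}\Bigr)^{1/2}.$$
Thus $r_k$ is the chord of the angle $\arcsin s_k$. In particular, $r_k\ge s_k$ and $s_k^2=r_k^2(1-r_k^2/4)$.

**Corollary 3.2.** *For any $x_1,\dots,x_j$, the points failing the rank test have $\sigma$-measure at most $\eta$. For every $k\ge2$, a point that passes has at most $\lfloor j/k\rfloor$ predecessors at distance less than $r_k$.*

*Proof.* Let $\mu$ be the empirical measure of the predecessors, and define $\vartheta_i$ by $V(\vartheta_i)=\eta i/(K_mj)$. Failure at rank $i$ means that
$$\mu(B(x,\vartheta_i))\ge i/j=(K_m/\eta)V(\vartheta_i).$$
Lemma 3.1 gives the first assertion.

If a passing point has $i\ge1$ predecessors at distance less than $r_k$, then $\eta i/(K_mj)\le V(\phi_i)<\eta/(K_mk)$. Hence $i<j/k$. □

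We now compare $s_k$ with the unknown optimum $\tau_k$. Let $\kappa_d$ be the kissing number, that is, the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least $1$. Put
$$\beta=\left(\frac{\eta}{2(m+1)K_m}\right)^{1/(m-1)}.$$

**Lemma 3.3.** *For every $k\ge2$:*

*(a) $s_k\ge(\eta/K_m)^{1/(m-1)}\,\tau_k/2$.*

*(b) $s_k\ge\beta\min\{1,\tau_k/\sqrt2\}$.*

*(c) If $\tau_k\le1$, then $s_k\ge\bigl(\eta/(K_m\kappa_{m+1})\bigr)^{1/(m-1)}\,\tau_k$.*

*Proof.* By (3.2), for $0<s\le1$ and $M\ge1$,
$$kU(s)\le M\quad\Longrightarrow\quad s_k\ge\left(\frac{\eta}{K_mM}\right)^{1/(m-1)}s. \tag{3.4}$$
Take an optimal Tammes configuration of $k$ points. The caps of radius $\arcsin(\tau_k/2)$ about its points are disjoint. Hence $kU(\tau_k/2)\le1$, which proves (a).

For (b) and (c) we use the standard averaging and lifting argument; compare [16]. Some cap $B(w,\arcsin s)$ contains at least $kU(s)$ of the points. This cap lies in the Euclidean ball with center $\sqrt{1-s^2}\,w$ and radius $s$. Map that ball to the unit ball by a translation and a dilation, and then apply $y\mapsto(y,\sqrt{1-\|y\|^2})$. We obtain at least $kU(s)$ unit vectors in $\mathbb R^{m+1}$ with pairwise distances at least $\tau_k/s$.

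For $s=\min\{1,\tau_k/\sqrt2\}$, their number is at most $2(m+1)$ by Rankin's bound. For $s=\tau_k\le1$, it is at most $\kappa_{m+1}$. Apply (3.4). □

We can now bound the running time. The nearest-neighbor condition in Algorithm 1 fails with probability at most $\rho$, by a union bound. By Corollary 3.2, each point therefore needs at most $(1-\rho-\eta)^{-1}$ trials on average.

We count real arithmetic, elementary functions and scalar Gaussian samples at unit cost. The reduction formula for $\int\sin^{m-2}$ evaluates $V$ in $O(m)$ operations. A trial then costs $O(j(m+\ln j))$. For fixed $\rho$ and $\eta$, the first $n$ points take expected time $O(n^2(m+\ln n))$.

**Theorem 3.4.** *For all $m,n\ge2$, the first $n$ points of Algorithm 1 satisfy (1.2) with*
$$c=c_1:=\max\left\{\frac12\Bigl(\frac{\eta}{K_m}\Bigr)^{1/(m-1)},\ \Bigl(\frac{1-\sqrt{1-\beta^2}}2\Bigr)^{1/2}\right\}.$$
*The constant $c_1$ does not depend on $n$ and is at least $\eta/4$. For fixed $\eta$, it equals $1/\sqrt2-O(\sqrt{\ln m/m})$.*

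*For objectives satisfying only (1) and (2), the same points have ratio $g(c_1\tau_n/2)$. They also have ratio $g(c_0)$ whenever $\alpha_0<\sqrt m$.*

*Proof.* By Corollaries 2.2 and 3.2, the first claim follows if $r_k\ge c_1\tau_k$ for all $k$. Lemma 3.3(a) and $r_k\ge s_k$ give this for the first term of the maximum.

Call the second term $\gamma$, and note that $\gamma\le\beta/\sqrt2$. If $\tau_k\le\sqrt2$, Lemma 3.3(b) gives $r_k\ge\beta\tau_k/\sqrt2\ge\gamma\tau_k$. Otherwise it gives $s_k\ge\beta$, so $r_k\ge2\gamma\ge\gamma\tau_k$.

The estimates for $c_1$ follow from $K_m\le2^{m-1}$ and
$$1-\beta^2\le\frac{2}{m-1}\ln\frac{2(m+1)K_m}{\eta}=O\Bigl(\frac{\ln m}m\Bigr).$$

Universality gives $\delta_1(X_n)\ge c_1\tau_n$. If $\alpha_0<\sqrt m$, the nearest-neighbor condition and (3.3) give
$$x_i^Tx_j\le\alpha_0/\sqrt m\qquad(1\le i<j\le n), \tag{3.5}$$
so $\delta_1(X_n)\ge2c_0$. Remark 2.3 now proves the last two claims. □

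**Remark 3.5.** By (2.4),
$$\lim_{k\to\infty}\frac{r_k}{\tau_k}=\Bigl(\frac\eta{K_m}\Bigr)^{1/(m-1)}\cdot\frac12\Delta_{m-1}^{-1/(m-1)} .$$
At short distances, Algorithm 1 therefore meets the bound of Theorem 2.5 up to a factor $1-O(\ln m/m)$, whatever the true packing density may be.

The long distances are the obstacle to passing $1/\sqrt2$. The case $k=2$ of Theorem 2.1 requires at least half of all pairs to be at distance at least $2c$, whereas uniform points in high dimension are nearly orthogonal. We therefore bias successive candidates toward three directions. The bias must be small, and its distribution must have a density, so that the short distances remain under control.

Let $m\ge5$. Choose $v_0,v_1,v_2\in\mathbb R^2$ of length $0.3$ at mutual angles $2\pi/3$. Let $D_b$ be the disc of radius $1/m$ about $v_b$, with indices read modulo $3$. A *candidate of type $b$* is
$$x=\bigl(p,\sqrt{1-\|p\|^2}\,z\bigr),$$
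where $p$ is uniform in $D_b$ and $z$ is an independent uniform unit vector in $\mathbb R^{m-2}$. We write $p_i,z_i$ for the components of $x_i$.

> **Algorithm 2: large dimension, any number of points.**
> 1. Set $\displaystyle\eta=\frac{m-2}{8m^2}\bigl(1-(0.3+1/m)^2\bigr)^{(m-4)/2}$. Let $x_1$ be a candidate of type $1$.
> 2. For $j=1,2,\dots$, draw independent candidates of type $j+1$ until one satisfies both (3.1) and
> $$\#\{i\le j:\ z^Tz_i>0.005\}\le\frac j{m+1}. \tag{3.6}$$
> Output it as $x_{j+1}$.

**Theorem 3.6.** *There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and all $n\ge2$, the first $n$ points of Algorithm 2 satisfy (1.2) with $c=0.72$. Each point requires at most two trials on average.*

*Proof.* Every lower bound imposed on $m$ below is independent of $j$, $k$ and $n$. We assume $m\ge1000$ throughout.

*Acceptance.* Under $\sigma$, the components $p$ and $z$ are independent, $z$ is uniform, and $p$ has density
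$$\frac{m-2}{2\pi}(1-\|p\|^2)^{(m-4)/2}$$
on the unit disc. For a candidate, $p$ has density $m^2/\pi$ on $D_b$. The law of a candidate is therefore at most $\sigma/(4\eta)$. By Corollary 3.2, the rank test fails with probability at most $1/4$.

By Markov's inequality and (3.3) in dimension $m-2$, condition (3.6) fails with probability at most $(m+1)e^{-(m-2)/80000}$. This is at most $1/4$ for large $m$.

It remains to verify (2.2). Call $i\le j$ *exceptional* if it is counted in (3.6) for $x_{j+1}$. We have
$$|p_{j+1}^Tp_i-v_{j+1}^Tv_i|\le0.6/m+1/m^2\le0.001.$$
Hence every nonexceptional index satisfies
$$x_{j+1}^Tx_i\le v_{j+1}^Tv_i+0.006. \tag{3.7}$$

*Case $k=2$.* If $i$ is nonexceptional and $i\not\equiv j+1\pmod3$, then $v_{j+1}^Tv_i=-0.045$. By (3.7),
$$\|x_{j+1}-x_i\|^2\ge2.078>2.0736=(0.72\,\tau_2)^2 .$$
The number of other indices is an integer not exceeding $j/3+j/(m+1)\le j/2$.

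*Case $3\le k\le m+1$.* By (3.7) and (2.3), every nonexceptional index satisfies
$$\|x_{j+1}-x_i\|^2\ge1.808>3\cdot0.72^2\ge(0.72\,\tau_k)^2 .$$
There are at most $\lfloor j/(m+1)\rfloor\le\lfloor j/k\rfloor$ exceptional indices.

*Case $k\ge m+2$.* Now $\tau_k\le\sqrt2$. By Corollary 3.2, it is enough to prove $r_k\ge0.72\,\tau_k$. As $m\to\infty$,
$$(\eta/K_m)^{1/(m-1)}\to\sqrt{0.91},\qquad\beta^2\to0.91 .$$

Suppose first that $\tau_k\le1$. The Kabatiansky–Levenshtein bound [16] gives $\kappa_d\le2^{0.402d}$ for all large $d$. Since $\sqrt{0.91}\cdot2^{-0.402}>0.7219$, Lemma 3.3(c) yields $r_k\ge s_k\ge0.72\,\tau_k$ for large $m$.

Suppose next that $1<\tau_k\le\sqrt2$. For large $m$ we have $\beta^2\ge0.904$, so Lemma 3.3(b) gives $s_k^2\ge0.452\,\tau_k^2$. The function $r^2(1-r^2/4)$ increases on $[0,\sqrt2]$. If $r_k<0.72\,\tau_k$, we would get
$$s_k^2<0.5184\,\tau_k^2\,(1-0.1296\,\tau_k^2)<0.4513\,\tau_k^2,$$
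a contradiction.

Corollary 2.2 completes the proof. □

When $\ln n=o(m)$, a much stronger bias is affordable. We arrange it on a binary tree whose leaves are visited in the van der Corput order, that is, by the lowest binary digits of the index.

Let $m\ge4$, $L=\lfloor\frac12\log_2m\rfloor$ and $Q=2^L$, so that $\sqrt m/2<Q\le\sqrt m$. Label an orthonormal basis of $\mathbb R^{Q-1}$ as $e_{l,r}$, where $1\le l\le L$ and $0\le r<2^{l-1}$. For $j=\sum_{l\ge1}b_l(j)2^{l-1}$ with $b_l(j)\in\{0,1\}$, define
$$u_j=\sum_{l=1}^L(-1)^{b_l(j)}\sqrt{\tfrac25\,2^{-l}}\ e_{l,\ j\bmod2^{l-1}} .$$
Each $u_j$ has squared length $a=\frac25(1-1/Q)$.

> **Algorithm 3: dimension large compared with $\ln n$.**
> 1. Run Algorithm 1 in $\mathbb R^{m-Q+1}$, producing unit vectors $z_1,z_2,\dots$.
> 2. When $z_j$ is produced, output $x_j=(u_j,\sqrt{1-a}\,z_j)$.

**Theorem 3.7.** *Let $m\ge4$ and $n\ge2$, and suppose that $\zeta:=\alpha_0/\sqrt{m-\sqrt m}<1$. The first $n$ points of Algorithm 3 satisfy (1.2) with*
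$$c=\left(\frac35\cdot\frac{1-\zeta}{1+2/\sqrt m}\right)^{1/2}.$$
*For fixed $\rho$ and $\ln n=o(m)$, this is $\sqrt{3/5}-o(1)$.*

*Proof.* By (3.5) in dimension $m-Q+1$, we have $z_i^Tz_j\le\zeta$ for distinct $i,j\le n$. Hence
$$\|x_i-x_j\|^2\ge\|u_i-u_j\|^2+2(1-a)(1-\zeta)\ge(1-\zeta)(2-2u_i^Tu_j). \tag{3.8}$$
Since $u_i^Tu_j\le2/5$, every squared distance is at least $\frac65(1-\zeta)$.

If $k>Q$, then (2.3) gives
$$c^2\tau_k^2\le2c^2(1+1/Q)\le\tfrac65(1-\zeta).$$
The left side of (2.2) is then zero.

Now suppose that the lowest binary digit in which $i$ and $j$ differ has index $l\le L$. The terms of $u_i$ and $u_j$ agree before level $l$, are opposite at level $l$, and are orthogonal after it. Thus
$$u_i^Tu_j=\tfrac25\Bigl(\sum_{h<l}2^{-h}-2^{-l}\Bigr)=\tfrac25(1-3\cdot2^{-l}).$$
By (3.8),
$$\|x_i-x_j\|^2\ge\tfrac65(1-\zeta)(1+2^{1-l}). \tag{3.9}$$

For $2\le k\le Q$, put $l_0=\lceil\log_2k\rceil\le L$. Then $2^{l_0-1}\le k-1$ and $2^{l_0}\ge k$. By (3.9), two points whose indices are incongruent modulo $2^{l_0}$ have squared distance at least
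$$\tfrac65(1-\zeta)\frac k{k-1}\ge c^2\tau_k^2 .$$
Only $\lfloor j/2^{l_0}\rfloor\le\lfloor j/k\rfloor$ indices $i\le j$ are congruent to $j+1$. So (2.2) holds in this case too, and Corollary 2.2 applies. □

Substituting the four classical objectives gives the following.

**Corollary 3.8.** *Let $X_n$ and $c$ be as in Theorem 3.4, 3.6 or 3.7, under the hypotheses of that theorem. Then, simultaneously,*
$$F_n(X_n)\ge c^Nv(\mathrm F_n),\qquad T_n(X_n)\ge c\,v(\mathrm T_n),\qquad H_n(X_n)\ge\frac1c\,v(\mathrm H_n),$$
*and $F_{n,q}(X_n)\ge c^qv(\mathrm F_{n,q})$ for every $q>0$.*

**Remark 3.9.** A strong packing bound is unavoidable in Theorem 3.6, since by Theorem 2.5 its conclusion implies $\Delta_d\le1.44^{-d}$ for large $d$. Replacing $0.72$ by $0.761$ would imply $\limsup_d\Delta_d^{1/d}<0.6571$. This would improve the best packing bound known to us, which lies just below $\sqrt{e/(2\pi)}=0.6577\ldots$ [19].

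## 4. Application to the training point selection problem

The problem $(\mathrm{SP}_{n,\epsilon})$ of [2] asks for
$$n(\epsilon)=\min\{n\ge2:\ v(\mathrm S_n)\le\epsilon\}.$$
The stopping rule proposed there depends on (1.1), so it is justified only while $n<1+\rho e^{m/2}$. With our algorithms it can be used for every $n$.

**Corollary 4.1.** *Let the objectives $f_n$ satisfy (1)–(3) with a common function $g$. Run Algorithm 1 with $c=c_1$, or Algorithm 2 with $c=0.72$ if $m\ge m_0$. Stop at the first $\hat n\ge2$ for which $f_{\hat n}(X_{\hat n})\le g(c)\epsilon$. If $n(g(c)\epsilon)$ is finite, then the procedure stops and*
$$n(\epsilon)\le\hat n\le n(g(c)\epsilon).$$

*Proof.* At $n=n(g(c)\epsilon)$ we have $f_n(X_n)\le v(\mathrm S_n)\le g(c)\epsilon$, so the procedure has stopped by then. At the stopping time, (1.2) gives $v(\mathrm S_{\hat n})\le\epsilon$. □

For the Tammes objective we have $\tau_n\to0$, so the procedure stops for every $\epsilon>0$.

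## 5. Conclusions

For objectives satisfying (1)–(3), one online sequence is within a constant distance factor of every offline optimum, in every dimension and for every number of points. The factor can be taken to be $0.72$ in all sufficiently large dimensions. When $m,n\to\infty$ with $\ln n=o(m)$, the best factor lies asymptotically between $\sqrt{3/5}$ and $\sqrt6/\pi$. We have not determined its exact value. The best constant valid for all $m$ and $n$, which lies between $1/4$ and $1/2$, also remains open.
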